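\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}
\newtheorem{Co}{Corollary}
\newtheorem{As}{Assumption}
\newtheorem{Lem}{Lemma}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\opt}{\Delta_{\mathrm{opt}}}
\newcommand{\dist}{\mathrm{dist}}

\title{Optimal oracle inequalities for density estimation\\ with Schr\"odinger bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximum likelihood estimation of a Schr\"odinger log-potential on $\R^d$ from $n$ samples, over a class with $D$ parameters. For a compactly supported initial law and a bounded sub-Gaussian target density, Puchkin, Suchkov, Naumov and Belomestny proved a Kullback--Leibler (KL) oracle inequality with a remainder of order $Dd(\sqrt d+\log n)\log(n)/n$. We reduce the remainder to $D(d+\log n)/n$ for the same estimator, while allowing an arbitrary initial law and an unbounded target density. We also treat targets that have only a moment of order $2p>2$, for which the remainder is of order $(D/n)^{1-1/p}$. In both cases we prove matching lower bounds for all estimators with values in the class, at every level of misspecification. Finally, for $s$-smooth potentials we show that a sieve estimator attains the KL rate $n^{-2s/(2s+d)}$ with no logarithmic factor.
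\end{abstract}

\section{Introduction}

A Schr\"odinger bridge model generates data by steering a simple diffusion towards a prescribed terminal law. Let the reference process solve
\[
 \dd X_t=-b(X_t-m)\,\dd t+\Sigma^{1/2}\,\dd W_t,\qquad 0\le t\le T,
\]
where $b\ge0$, $m\in\R^d$ and $\Sigma$ is positive definite. Given $X_0=x$, its endpoint is Gaussian with mean $m+e^{-bT}(x-m)$ and covariance $\sigma_T^2\Sigma$, where $\sigma_T^2=\int_0^Te^{-2bt}\dd t$. The optimal control is encoded by one function $\varphi$, the log-potential \cite{DP,Leo}. The controlled process keeps the initial law, and its transition density from time $0$ to time $T$ is the reference one multiplied by $e^{\varphi}$ and renormalized.

The KL divergence is affine invariant, so we work throughout in the coordinates $\sigma_T^{-1}\Sigma^{-1/2}(\,\cdot-m)$. Let $\gamma$ be the standard Gaussian density and let $\mu$ be the known law of $e^{-bT}\sigma_T^{-1}\Sigma^{-1/2}(X_0-m)$. The terminal density produced by $\varphi$ is then
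\begin{equation}\label{eq:model}
 \rho^\varphi(y)=\int\pi^\varphi(y\,|\,x)\,\mu(\dd x),\qquad
 \pi^\varphi(y\,|\,x)=\frac{\gamma(y-x)e^{\varphi(y)}}{\cT_\varphi(x)},\qquad
 \cT_\varphi(x)=\int\gamma(y-x)e^{\varphi(y)}\dd y .
\end{equation}
We observe i.i.d.\ samples $Y_1,\dots,Y_n$ with an unknown density $\rho^*$. Given a class $\Phi$ and a tolerance $\opt\ge0$, an empirical risk minimizer is any $\widehat\varphi\in\Phi$ such that
\begin{equation}\label{eq:erm}
 \frac1n\sum_{i=1}^n\log\rho^{\widehat\varphi}(Y_i)\ge\sup_{\varphi\in\Phi}\frac1n\sum_{i=1}^n\log\rho^{\varphi}(Y_i)-\opt .
\end{equation}
The approximation error, always assumed finite, and the excess risk are
\[
 \Delta=\inf_{\varphi\in\Phi}\KL(\rho^*,\rho^\varphi),\qquad \cE(\varphi)=\KL(\rho^*,\rho^\varphi)-\Delta .
\]

This estimator was analysed by Puchkin, Suchkov, Naumov and Belomestny \cite{PSNB}. They consider potentials that lie between $-L\|y\|^2-M$ and $M$ and depend on $D$ parameters in a $\Lambda$-Lipschitz way. They assume that $\mu$ has bounded support and that $\rho^*$ is bounded and sub-Gaussian. For $L,M\ge1$, their Theorem~1 states that, with probability at least $1-\delta$,
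\begin{equation}\label{eq:form}
 \cE(\widehat\varphi)\lesssim\opt+\sqrt{\Delta\Upsilon}+\Upsilon,
\end{equation}
where $\Upsilon$ equals
\begin{equation}\label{eq:old}
 (M+Ld)\log(en)\cdot\frac{D\log(\Lambda(1+M)n)+D\sqrt d+\log(e/\delta)}n .
\end{equation}
That theorem excludes the Gaussian initial law and heavy-tailed data, and it comes with no lower bound. The present paper removes these restrictions and identifies the correct size of the right-hand side of \eqref{eq:form}.

\paragraph*{Contribution}
\begin{itemize}
\item Under the assumptions of \cite{PSNB}, the same estimator satisfies \eqref{eq:form} with $\Upsilon$ equal to
\begin{equation}\label{eq:new}
 \big(M+Ld+L\log(en)\big)\cdot\frac{D\log(e\Lambda)+\log(e/\delta)}n .
\end{equation}
This is a special case of Theorem~\ref{th:upper}, which holds for every initial law, needs no bound on $\rho^*$, and covers targets with a finite moment of any order greater than two.
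\item The bound of Theorem~\ref{th:upper} is optimal up to a constant among all estimators with values in $\Phi$ (Theorem~\ref{th:lower}). For sub-Gaussian targets and $\Lambda\ge(M\vee L)^2$, optimality holds jointly in $n$, $D$, $d$, $L$, $M$, $\Lambda$, $\delta$, the variance proxy and the approximation error. In the well-specified sub-Gaussian case, the dependence on $n$ and $D$ is optimal among all density estimators.
\item For $s$-smooth potentials, the estimator \eqref{eq:erm} over a suitable finite class has KL risk of order $n^{-2s/(2s+d)}$ (Theorem~\ref{th:smooth}). The rate in \cite[Corollary~1]{PSNB} is larger by a factor of at least $\log^4n$.
\end{itemize}

\paragraph*{Paper structure}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:notation} fixes notation. The results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:upper}--\ref{sec:smooth}. The four lemmas used in these proofs are in the appendices.

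\section{Related work}\label{sec:related}

\paragraph*{Statistical guarantees for Schr\"odinger bridges}
Bounds of order $n^{-1/2}$ for compactly supported marginals appear in \cite{KGB,PNW}. Two successors of \cite{PSNB} study other objectives, again with a compactly supported initial law. The paper \cite{PSNB2} obtains the rate $\log^3(n)/n$ for couplings when $bT\gtrsim\log\log n$, and \cite{BNPS} bounds a fixed-point residual at a rate close to $n^{-1/2}$. The closest later work is by Patarusau, Puchkin and Yakovlev \cite{PPY}. They analyse the estimator \eqref{eq:erm} for a standard Gaussian initial law and data near a linear subspace. Their estimation bound requires $bT$ to grow with $\log\log n$ and with the ambient dimension, and they leave lower bounds open. Theorem~\ref{th:upper} puts no condition on $bT$.

\paragraph*{KL risk of maximum likelihood}
The classical approach bounds the Hellinger error and then converts it to KL \cite{WS}. Kaji \cite{Kaji} characterizes when the conversion costs only a constant; see also \cite{GM}. In our setting the standard entropy bound gives a squared Hellinger error of order $\log(n)/n$, and the conversion costs a second logarithm. The proof in \cite{PSNB} uses the localization theorem of \cite{YMP} and multiplies the same two logarithms. In our argument they add. It is known that estimators confined to a finite class can suffer a square-root term under misspecification \cite{JRT}, and that estimators allowed to leave the class can do better \cite{YB,CLMQZ}.

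\paragraph*{Origin of the techniques}
Our chaining lemma shrinks the points of sup-norm nets towards zero. It is a relative of Ossiander's chaining with truncation \cite{Oss} and of the multiscale sup-norm approximations used for restricted isometries \cite{HR}. The lower bounds use the methods of Assouad and Le Cam \cite{Tsy}. Weighted entropy bounds like the one in Section~\ref{sec:smooth} are known \cite{NP}. From \cite{PSNB} we take the Gaussian lower bound on $\cT_\varphi$ and the comparison of KL with the $L_2$ distance between potentials (Lemmas D.5 and F.3 there). Short proofs of both are included.

\section{Notation}\label{sec:notation}

We write $P$ for the law with density $\rho^*$, $P_n$ for the empirical measure, $Pf=\int f\,\dd P$ and $\|f\|_2=(Pf^2)^{1/2}$. The Euclidean norm is $\|\cdot\|$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $t_+=t\vee0$. For a function $f$ on $\R^d$, put
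\[
 \|f\|_*=\sup_y\frac{|f(y)|}{1+\|y\|^2},\qquad H(f)=P\big(f^2\wedge|f|\big).
\]
The squared Hellinger distance is $\mathsf h^2(\rho,\rho')=\frac12\int(\sqrt\rho-\sqrt{\rho'})^2$. For $\omega,\omega'\in\{\pm1\}^N$, $\dist(\omega,\omega')$ is the fraction of coordinates in which they differ. The sign $\lesssim$ hides a constant factor. In Section~\ref{sec:upper} and the appendices this factor depends only on the tail index $p$ defined below, and in Section~\ref{sec:lower} it is absolute.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

The probability measure $\mu$ is arbitrary. We fix any $R\ge0$ such that
\[
 \mu\{x:\|x\|\le R\}\ge1/2 .
\]
Given $L,M\ge1$, let $\Psi$ be the set of all measurable $\varphi$ with $-L\|y\|^2-M\le\varphi(y)\le M$ on $\R^d$. We put $J=1$ if $\mu\{\|x\|\le R\}=1$, and $J=L$ otherwise.

\begin{As}\label{as:growth}
The class $\Phi$ is contained in $\Psi$.
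\end{As}

\begin{As}\label{as:lip}
We have $\Phi=\{\varphi_\theta:\theta\in\Theta\}$ with $\Theta\subseteq[-1,1]^D$, and there is $\Lambda\ge1$ such that $\|\varphi_\theta-\varphi_{\theta'}\|_*\le\Lambda\|\theta-\theta'\|_\infty$ for all $\theta,\theta'\in\Theta$.
\end{As}

\begin{As}\label{as:tail}
For some $p\in(1,\infty]$ and $v\ge1$, the vector $Y\sim\rho^*$ satisfies
\[
 \E\|Y\|^{2p}\le(v^2d)^p\quad\text{if }p<\infty,\qquad\qquad
 \E\, e^{\|Y\|^2/v^2}\le e^d\quad\text{if }p=\infty .
\]
\end{As}

The assumptions of \cite[Theorem 1]{PSNB} imply these, with $p=\infty$ and $J=1$. Indeed, in our coordinates their constants $L,M,\Lambda,R$ become $1\vee\sigma_T^2L$, $1\vee M$, $(1\vee\sigma_T^2)\Lambda$ and $e^{-bT}R/\sigma_T$. A centered sub-Gaussian vector $Y$ with variance proxy $\mathtt v^2$ satisfies $\E e^{\|Y\|^2/(4\mathtt v^2)}\le2^{d/2}$, so we may take $v^2=1\vee\sigma_T^{-2}\|\Sigma^{-1}\|(8\mathtt v^2+4\|m\|^2)$. These substitutions involve only quantities that \cite{PSNB} absorbs into its hidden constant.

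\subsection{Oracle inequality for arbitrary initial laws}

For $u\in(0,1]$, define
\[
 \tau(u)=\begin{cases}v^2d\,u^{-1/p},&p<\infty,\\ v^2\big(d+\log(1/u)\big),&p=\infty,\end{cases}
 \qquad\qquad V(u)=M+R^2+L\tau(u).
\]
By Markov's inequality, $\|Y\|^2$ exceeds $\tau(u)$ with probability at most $u$. Outside this event, the log-likelihood ratios in the model turn out to be at most of order $V(u)$. The complexity of the class enters through
\[
 \eps=1\wedge\frac{D\log(eJ\Lambda)+\log(e/\delta)}n .
\]

\begin{Th}\label{th:upper}
Let Assumptions \ref{as:growth}--\ref{as:tail} hold and let $\delta\in(0,1)$. Take any $u\in[\eps,1]$ with $uV(u)\ge\Delta\wedge V(1)$. With probability at least $1-\delta$, every $\widehat\varphi$ satisfying \eqref{eq:erm} obeys
\[
 \KL(\rho^*,\rho^{\widehat\varphi})-\Delta\le2\opt+C\Big(V(u)\sqrt{u\eps}+\delta^{-1/p}\,\eps V(\eps)\Big).
\]
The constant $C$ depends only on $p$. For $p=\infty$ it is absolute, and $\delta^{-1/p}=1$.
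\end{Th}

\begin{Co}\label{co}
For $p=\infty$, the inequality \eqref{eq:form} holds with probability at least $1-\delta$, with an absolute constant and
\[
 \Upsilon=\eps V(\eps)=\eps\Big(M+R^2+Lv^2\big(d+\log(1/\eps)\big)\Big).
\]
\end{Co}

\begin{proof}
If $\Delta\wedge V(1)\le\Upsilon$, take $u=\eps$. Otherwise, by continuity, some $u\in[\eps,1]$ solves $uV(u)=\Delta\wedge V(1)$. Then $V(u)\sqrt{u\eps}\le\sqrt{\Delta\eps V(u)}\le\sqrt{\Delta\Upsilon}$.
\end{proof}

Since $\eps\ge1/n$, Corollary~\ref{co} gives \eqref{eq:new}, and each factor in \eqref{eq:new} is at most a constant times its counterpart in \eqref{eq:old}. When only $n$, $D$ and $d$ vary, the remainder improves from
\[
 \frac{Dd(\sqrt d+\log n)\log n}{n}\qquad\text{to}\qquad\frac{D(d+\log n)}n .
\]
Theorem~\ref{th:upper} is sharper than its corollary when $\Delta$ is large. For fixed $d$, the choice $u=1$ bounds the statistical error by a multiple of $\sqrt{D/n}$, with no logarithm.

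Now let $p<\infty$ and let only $D\le n$ and $\Delta\le1$ vary. Taking $u=\eps\vee\Delta^{p/(p-1)}$ gives the statistical error
\[
 (D/n)^{1-1/p}\quad\text{for }p\le2,\qquad\qquad
 (D/n)^{1-1/p}+\Delta^{\frac{p-2}{2p-2}}\sqrt{D/n}\quad\text{for }p>2 .
\]
Heavy tails are compatible with $\Delta=0$, because $\mu$ itself may be heavy-tailed.

\subsection{Lower bounds}

\begin{Th}\label{th:lower}
Fix $n,d,D\in\mathbb N$, $p\in(1,\infty]$, $L,M\ge1$, $\Lambda\ge(M\vee L)^2$ and $\delta\in(0,1/16]$. Let $v^2\ge16p$ if $p<\infty$, and $v^2\ge32$ if $p=\infty$. Define $V$ and $\eps$ with $R=0$ and $J=L$. In each of the following cases there are a measure $\mu$ with $\mu\{0\}\ge1/2$, a class $\Phi$ and a finite family of targets that satisfy Assumptions \ref{as:growth}--\ref{as:tail} and have the stated properties. Here $c>0$ is an absolute constant.
\begin{enumerate}
\item[(i)] Let $u\in[\eps,1]$. All the targets have $\Delta\le uV(u)$. For every estimator $\widetilde\varphi$ with values in $\Phi$, under one of them,
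$\cE(\widetilde\varphi)\ge c\,V(u)\sqrt{u\eps}$ with probability at least $\delta$.
\item[(ii)] All the targets have $\Delta=0$. For every estimator $\widetilde\varphi$ with values in $\Phi$, under one of them,
$\cE(\widetilde\varphi)\ge c\,\eps V(\eps)$ with probability at least $\delta$.
\item[(iii)] Let $D\log(e\Lambda)\le n$. All the targets have $\Delta=0$. For every density estimator $\widetilde\rho$, under one of them,
$\KL(\rho^*,\widetilde\rho)\ge c\,(D/n)\log(e\Lambda n/D)$ with probability at least $\delta$.
\end{enumerate}
\end{Th}

Consider the problems with $R=0$ and $\Delta\le uV(u)$, in the parameter range of Theorem~\ref{th:lower}. By Theorem~\ref{th:upper} and parts (i) and (ii), the minimax $(1-\delta)$-quantile of the excess risk over $\Phi$-valued estimators has the exact order
\[
 V(u)\sqrt{u\eps}+\eps V(\eps),
\]
and empirical risk minimization attains it. For $p=\infty$ the constants are absolute. For $p<\infty$ the statement holds for fixed $p$ and $\delta$. Part (iii) shows that the well-specified sub-Gaussian rate $(D/n)\log(en/D)$ cannot be improved in $n$ and $D$ even by leaving the class.

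We do not claim that the dependence on $R$ or the factor $\delta^{-1/p}$ is optimal. As usual in minimax theory, the hard instances depend on $n$. Their initial laws have at most two atoms.

\subsection{Rates of convergence for smooth log-potentials}

For $s\in\mathbb N$ and $Q\ge1$, let $\cS$ be the set of $s$ times continuously differentiable $\varphi\in\Psi$ whose partial derivatives of orders $0,\dots,s$ are bounded in absolute value by $Q(1+\|y\|)^Q$.

\begin{Th}\label{th:smooth}
Suppose that $\int e^{\lambda\|x\|^2}\mu(\dd x)<\infty$ for some $\lambda>0$. For every $n$ there is a finite class $\Phi_n\subset\Psi$, depending only on $n$ and $\cS$, with the following property. If $\rho^*=\rho^{\varphi^*}$ for some $\varphi^*\in\cS$ and $\delta\in(0,1)$, then with probability at least $1-\delta$ the estimator \eqref{eq:erm} over $\Phi_n$ satisfies
\[
 \KL(\rho^*,\rho^{\widehat\varphi})\le2\opt+C\left(n^{-2s/(2s+d)}+\frac{\log(en)\log(e/\delta)}n\right).
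\]
The constant $C$ depends only on $s,d,Q,L,M$ and $\mu$.
\end{Th}

By Lemmas F.1 and F.4 of \cite{PSNB}, every target covered by Corollary~1 of that paper has the required form for some $L,M,Q$. Theorem~\ref{th:smooth} thus gives the classical nonparametric rate \cite{YB} for all those targets, and it also allows a Gaussian initial law. Our class $\Phi_n$ is built from a net of $\cS$. We do not remove the logarithms for the ReLU classes used in \cite{PSNB}.

\section{Proof of Theorem \ref{th:upper}}\label{sec:upper}

The idea is to approximate the log-likelihood ratios at several resolutions, so that their range multiplies only the entropy of the coarse nets, which does not grow with $n$. Put
\[
 F(y)=M+R^2+L(d+\|y\|^2),\qquad K(\varphi)=\KL(\rho^*,\rho^\varphi).
\]
Jensen's inequality gives $\E\|Y\|^2\le v^2d$, so $PF\le2V(1)$. By Lemma~\ref{lem:density}(a), $\cE(\varphi)\le5PF\le10V(1)$ for all $\varphi\in\Phi$. This settles the case $\eps=1$, and we assume $\eps<1$.

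\medskip\noindent\textbf{Step 1: reduction to a bounded class.}
This step does not use Assumption~\ref{as:lip}. Fix a level $B\ge1$. By Lemma~\ref{lem:density}(a), all the values $\log\rho^\varphi(y)$ lie in an interval $[\ell(y),\ell(y)+5F(y)]$. Let $\ell^*(y)$ be the point of this interval nearest to $\log\rho^*(y)$, with $\ell^*=\ell$ where $\rho^*=0$. Using $\ell^*$ in place of $\log\rho^*$ makes a bound on $\rho^*$ unnecessary. Define
\[
 g_\varphi=(\ell^*-\log\rho^\varphi)\,\big(1\wedge(B/F)\big),\qquad G=5(F\wedge B).
\]
Lemma~\ref{lem:density}(a,c) gives
\begin{equation}\label{eq:env}
 |g_\varphi|\le G,\qquad |g_\varphi-g_\psi|\le62J\|\varphi-\psi\|_*\,G .
\end{equation}

Next, $t^2\wedge|t|\le e(e^{-t}-1+t)$ for all real $t$. For $t\le1$ this holds because $(e^{-t}-1+t)/t^2$ is decreasing and equals $1/e$ at $t=1$. For $t\ge1$ it follows from convexity. Apply this with $t=\log(\rho^*/\rho^\varphi)$. Since $|g_\varphi|\le|t|$ and $Pe^{-t}\le1$, we get
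\begin{equation}\label{eq:huber}
 H(g_\varphi)\le eK(\varphi).
\end{equation}

Finally, let $\varphi\in\Phi$ and $f=\log(\rho^\varphi/\rho^{\widehat\varphi})$. Then $Pf=K(\widehat\varphi)-K(\varphi)$ and $P_nf\le\opt$. Also $|f|\le5F$ and $g_{\widehat\varphi}-g_\varphi=f\cdot(1\wedge(B/F))$, so $f$ differs from $g_{\widehat\varphi}-g_\varphi$ by at most $5(F-B)_+$. Hence
\begin{equation}\label{eq:basic}
 K(\widehat\varphi)-K(\varphi)\le\opt+|(P_n-P)g_{\widehat\varphi}|+|(P_n-P)g_\varphi|+5(P_n+P)(F-B)_+ .
\end{equation}

\medskip\noindent\textbf{Step 2: chaining.}
Take $B=2V(\eps)$ and $\eta_j=e^{1-2^j}$ for $j\ge0$. Split $[-1,1]^D$ into at most $(186J\Lambda/\eta_j)^D$ cubes of side at most $\eta_j/(62J\Lambda)$, and choose one point of $\Theta$ in each cube that meets $\Theta$. By \eqref{eq:env} and Assumption~\ref{as:lip}, the corresponding functions approximate every $g_\varphi$ pointwise within $\eta_jG$. So Lemma~\ref{lem:chain} applies with $z_j\lesssim2^j\eps$. As $\sum_j2^j\eta_j<\infty$, with probability at least $1-\delta/2$,
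\begin{equation}\label{eq:chain}
 |(P_n-P)g_\varphi|\lesssim\sqrt\eps\sum_{j\ge0}2^{j/2}\big\||g_\varphi|\wedge2\eta_jG\big\|_2+\eps B
 \qquad\text{for all }\varphi\in\Phi .
\end{equation}

\medskip\noindent\textbf{Step 3: summation over the scales.}
For any function $g$ and any number $t>0$, we have $(|g|\wedge t)^2\le(1\vee t)(g^2\wedge|g|)$. Considering $t\ge1$ and $t<1$ separately, we obtain
\begin{equation}\label{eq:clip}
 \big\||g|\wedge t\big\|_2\le\sqrt{tH(g)}+\big(t\wedge\sqrt{H(g)}\big).
\end{equation}
Put $w=2V(u)$ and $H=H(g_\varphi)$. Pointwise,
\[
 |g_\varphi|\wedge2\eta_jG\le\big(|g_\varphi|\wedge10\eta_jw\big)+10\eta_j\big((F\wedge B)-w\big)_+ .
\]
By \eqref{eq:clip} and the convergence of $\sum_j2^{j/2}\sqrt{\eta_j}$, the sum in \eqref{eq:chain} is at most a constant times
\[
 \sqrt{wH}+\big\|((F\wedge B)-w)_+\big\|_2+\sum_{j\ge0}2^{j/2}\big(\eta_jw\wedge\sqrt H\big).
\]
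In the last sum, the indices with $\eta_j>u$ satisfy $2^j<\log(e/u)$. Their contribution is $\lesssim\sqrt{H\log(e/u)}\lesssim\sqrt{wH}$, because $\log(e/u)\lesssim\tau(u)\le w$. The other indices satisfy $\eta_j\le\sqrt{u\eta_j}$, and their contribution is $\lesssim w\sqrt u$. The middle term is bounded in Lemma~\ref{lem:tail}(a). Thus \eqref{eq:chain} becomes
\begin{equation}\label{eq:uniform}
 |(P_n-P)g_\varphi|\lesssim\sqrt{\eps V(u)H(g_\varphi)}+V(u)\sqrt{u\eps}+\eps V(\eps).
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
Besides \eqref{eq:huber}, we have $H(g_\varphi)\le5PF\le10V(1)$. By the choice of $u$,
\[
 H(g_\varphi)\le10\big((\Delta+\cE(\varphi))\wedge V(1)\big)\le10\big(uV(u)+\cE(\varphi)\big).
\]
So \eqref{eq:uniform} remains true with $\cE(\varphi)$ in place of $H(g_\varphi)$. Insert it in \eqref{eq:basic}, bound the last term there by Lemma~\ref{lem:tail}(b), and let $\varphi$ run through a sequence with $\cE(\varphi)\to0$. With probability at least $1-\delta$,
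\[
 \cE(\widehat\varphi)\le\opt+C\sqrt{\eps V(u)\cE(\widehat\varphi)}+C\big(V(u)\sqrt{u\eps}+\delta^{-1/p}\eps V(\eps)\big).
\]
The second term on the right is at most $\cE(\widehat\varphi)/2+C^2\eps V(\eps)/2$. Since $\cE(\widehat\varphi)$ is finite, rearranging proves the theorem. \hfill$\square$

\section{Proof of Theorem \ref{th:lower}}\label{sec:lower}

We split a tail region of mass about $u$ into pairs of cells. Each potential suppresses one cell of every pair by a factor exponentially small in $V(u)$, so each wrong choice is costly.

\medskip\noindent\textbf{Step 1: the initial law and the class.}
Let $N=\lfloor D\log_2(2\sqrt\Lambda)\rfloor\ge\frac D2\log_2(2\sqrt\Lambda)$. Since $L\le\sqrt\Lambda$, we have $D\log(eL\Lambda)\le5N$, and hence $n\eps\le5(N+\log(1/\delta))$. Consequently, Lemma~\ref{lem:test} applies whenever its parameter satisfies
\begin{equation}\label{eq:alpha}
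 \alpha\le\eps/80 .
\end{equation}

For $u\in(0,1]$, choose $a\in\R^d$ with $\|a\|^2=\tau(u)/8$. Let $\mu$ put mass $1-u/2$ at $0$ and mass $u/2$ at $a$, and set
\[
 \rho^0=(1-u/2)\,\gamma+(u/2)\,\gamma(\cdot-a),\qquad \Gamma=M+L\|a\|^2\in[V(u)/8,\,V(u)].
\]
The half-space $\{y:a^\top y\ge\|a\|^2\}$ has $\rho^0$-mass at least $u/4$. Take a subset $A$ of it with mass exactly $u/4$, and note that $\|y\|\ge\|a\|$ on $A$. By Lyapunov's theorem, the range of a finite atomless $\R^2$-valued measure is convex. We can therefore split $A$ into $2N$ cells $A_k^{\pm}$, $1\le k\le N$, of equal mass under $\gamma$ and of equal mass under $\gamma(\cdot-a)$. For $\omega\in\{\pm1\}^N$, define
\begin{equation}\label{eq:chi}
 \chi_\omega=\sum_{k=1}^N\omega_k\big(\ind_{A_k^+}-\ind_{A_k^-}\big)
\end{equation}
and $\varphi_\omega=-\Gamma\,\ind\{\chi_\omega=-1\}$. Let $\Phi$ consist of these $2^N$ functions.

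Assumption~\ref{as:growth} holds because $\Gamma\le M+L\|y\|^2$ on $A$. For the same reason, $\|\varphi_\omega-\varphi_{\omega'}\|_*\le M\vee L\le\sqrt\Lambda$. The cube $[-1,1]^D$ contains a grid with spacing $\Lambda^{-1/2}$ and at least $(2\sqrt\Lambda)^D\ge2^N$ points. Indexing $\Phi$ by distinct grid points gives Assumption~\ref{as:lip}.

For $x\in\{0,a\}$, the number $\cT_{\varphi_\omega}(x)=1-\frac12(1-e^{-\Gamma})\int_A\gamma(y-x)\,\dd y$ lies in $[1/2,1]$ and does not depend on $\omega$. By \eqref{eq:model},
\[
 \rho^{\varphi_\omega}=e^{\varphi_\omega}I,\qquad \rho^0\le I\le2\rho^0,
\]
where $I$ is a fixed linear combination of $\gamma$ and $\gamma(\cdot-a)$. In particular, $I$ has the same integral $\iota\in[\frac u{8N},\frac u{4N}]$ over every cell.

\medskip\noindent\textbf{Step 2: tails.}
We show that every density $\rho\le2\rho^0$ satisfies Assumption~\ref{as:tail}. Note that $\rho^0$ is the density of $X+Z$, with $X\sim\mu$ and $Z\sim\gamma$ independent, and that $\|X+Z\|^2\le2\|X\|^2+2\|Z\|^2$. If $p=\infty$, then
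\[
 \int e^{4\|y\|^2/v^2}\rho(y)\,\dd y\le2\big(1+ue^{\tau(u)/v^2}\big)\,\E e^{\|Z\|^2/4}=2(1+e^d)2^{d/2}\le e^{4d},
\]
and Jensen's inequality gives the claim. If $p<\infty$, the Gaussian moment bound $(\E\|Z\|^{2p})^{1/p}\le2pd$ gives
\[
 \Big(\int\|y\|^{2p}\rho(y)\,\dd y\Big)^{1/p}\le2\big(2u^{1/p}\|a\|^2+4pd\big)=\frac{v^2d}2+8pd\le v^2d .
\]
The same bounds hold when $a$ is replaced by $0$, that is, for densities $\rho\le2\gamma$.

\medskip\noindent\textbf{Step 3: proof of (i).}
Let $\beta=\sqrt{\eps/(20u)}<1$ and take the targets $\rho_\omega=(1+\beta\chi_\omega)\rho^0\le2\rho^0$. Each cell has $\rho^0$-mass $u/(8N)$, so
\[
 \mathsf h^2(\rho_\omega,\rho_{\omega'})=\alpha\,\dist(\omega,\omega'),\qquad
 \alpha=\frac u4\big(1-\sqrt{1-\beta^2}\big)\le\frac{u\beta^2}4 .
\]
Thus \eqref{eq:alpha} holds. Moreover,
\[
 \KL(\rho_\omega,\rho^{\varphi_{\omega'}})=\int\rho_\omega\log\frac{\rho_\omega}I+\frac{\Gamma u}8\big(1-\beta+2\beta\,\dist(\omega,\omega')\big).
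\]
The integral is at most $\KL(\rho_\omega,\rho^0)\le\int(\rho_\omega-\rho^0)^2/\rho^0=u\beta^2/4$. Hence $\Delta\le u/4+\Gamma u/8\le uV(u)$. Under the target $\rho_\omega$, the excess risk of $\varphi_{\omega'}$ equals $\Gamma u\beta\,\dist(\omega,\omega')/4$. An estimator with values in $\Phi$ has the form $\varphi_{\widetilde\omega}$. By Lemma~\ref{lem:test}, under some target its excess risk is at least $\Gamma u\beta/32\gtrsim V(u)\sqrt{u\eps}$ with probability at least $\delta$.

\medskip\noindent\textbf{Step 4: proof of (ii).}
Use Step 1 with $u=\eps/20$, and take the targets $\rho_\omega=\rho^{\varphi_\omega}\le2\rho^0$. Then $\mathsf h^2(\rho_\omega,\rho_{\omega'})=\alpha\,\dist(\omega,\omega')$ with $\alpha=N\iota(1-e^{-\Gamma/2})^2\le u/4$, so \eqref{eq:alpha} holds. Since $\Gamma\ge1$,
\[
 \KL(\rho_\omega,\rho_{\omega'})=N\iota\,\Gamma(1-e^{-\Gamma})\,\dist(\omega,\omega')\ge\frac{u\Gamma}{16}\,\dist(\omega,\omega').
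\]
As $V(u)\ge V(\eps)$, we have $u\Gamma\gtrsim\eps V(\eps)$, and Lemma~\ref{lem:test} gives the claim.

\medskip\noindent\textbf{Step 5: proof of (iii).}
Here we use a different construction. Let $\mu$ be the point mass at $0$, and put
\[
 k=\lfloor\log_8(8\Lambda n/D)\rfloor\ge1,\qquad N=kD,\qquad\beta^2=\frac N{16n}.
\]
We have $N\le D\log(e\Lambda)+D\log(n/D)\le2n$, so $\beta^2\le1/8$. Split all of $\R^d$ into $2N$ cells of equal $\gamma$-mass, define $\chi_\omega$ as in \eqref{eq:chi}, and let $\varphi_\omega=\log(1+\beta\chi_\omega)$. Then $|\varphi_\omega|\le1$ and $\|\varphi_\omega-\varphi_{\omega'}\|_*\le3\beta$. The cube $[-1,1]^D$ contains a grid with spacing $3\beta/\Lambda$ and at least $2^N$ points, because
\[
 \Big(\frac{2\Lambda}{3\beta}\Big)^2=\frac{64\Lambda^2n}{9kD}\ge\frac{8^k}{2k}\ge4^k .
\]
So Assumptions~\ref{as:growth} and~\ref{as:lip} hold. The targets $\rho_\omega=\rho^{\varphi_\omega}=(1+\beta\chi_\omega)\gamma$ satisfy Assumption~\ref{as:tail} by Step 2.

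Lemma~\ref{lem:test} applies with $\alpha=1-\sqrt{1-\beta^2}\in[\beta^2/2,\beta^2]$, since $n\alpha\le N/16$. Given $\widetilde\rho$, let $\rho_{\widetilde\omega}$ be a target nearest to it in Hellinger distance. Then $\mathsf h(\rho_\omega,\rho_{\widetilde\omega})\le2\mathsf h(\rho_\omega,\widetilde\rho)$, and so
\[
 \KL(\rho_\omega,\widetilde\rho)\ge2\mathsf h^2(\rho_\omega,\widetilde\rho)\ge\frac\alpha2\,\dist(\omega,\widetilde\omega).
\]
For some $\omega$, with probability at least $\delta$, the right-hand side is at least $\beta^2/32\gtrsim(D/n)\log(e\Lambda n/D)$. \hfill$\square$

\section{Proof of Theorem \ref{th:smooth}}\label{sec:smooth}

In this section, constants may depend on $s,d,Q,L,M$ and $\mu$.

\medskip\noindent\textbf{Step 1: uniform tails.}
For $\varphi\in\Psi$ and $t\in(0,1]$, Lemma~\ref{lem:density}(b), Jensen's inequality and $\|y\|^2\le2\|y-x\|^2+2\|x\|^2$ give
\[
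 \int e^{t\|y\|^2/8}\rho^\varphi(y)\,\dd y\le\int e^{t(2M+Ld+\|x\|^2)}\mu(\dd x).
\]
The right-hand side tends to $1$ as $t\to0$. Hence all the densities $\rho^\varphi$, $\varphi\in\Psi$, satisfy Assumption~\ref{as:tail} with $p=\infty$ and a common $v$.

\medskip\noindent\textbf{Step 2: construction of $\Phi_n$.}
Let $k=Q+s+1$ and $\|f\|_\sharp=\sup_y|f(y)|/(1+\|y\|)^k$. We use the Kolmogorov--Tikhomirov bound \cite[Theorem 2.7.1]{VW}: on a unit cube, the functions whose derivatives of orders $0,\dots,s$ are bounded by $1$ have a sup-norm $\zeta$-net of log-cardinality $\lesssim\zeta^{-d/s}$. For $\zeta\ge1$, the zero function alone suffices.

On the cube $z+[0,1)^d$, $z\in\mathbb Z^d$, functions from $\cS$ have derivatives $\lesssim(1+\|z\|)^Q$. To achieve accuracy $\zeta$ in $\|\cdot\|_\sharp$, we need accuracy of order $\zeta(1+\|z\|)^k$ on this cube. Combining the nets on all cubes gives a $\zeta$-net of $\cS$ with log-cardinality
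\[
 \lesssim\zeta^{-d/s}\sum_{z\in\mathbb Z^d}(1+\|z\|)^{-d(s+1)/s}\lesssim\zeta^{-d/s}.
\]
After a change of the constant, every subset of $\cS$ has such a net consisting of its own elements.

Put $\zeta_n=n^{-s/(2s+d)}$ and $r=\log(en)$. Let $\cS_n\subset\cS$ be such a $\zeta_n$-net of $\cS$, and define
\[
 \Phi_n=\big\{\varphi\cdot\ind\{\|\cdot\|\le r\}:\varphi\in\cS_n\big\}\subset\Psi .
\]
Then $\log|\Phi_n|\lesssim n\zeta_n^2$. Since $\|f\cdot\ind\{\|\cdot\|\le r\}\|_*\le(1+r)^k\|f\|_\sharp$, the class $\Phi_n$ also contains a $\zeta$-net of itself in $\|\cdot\|_*$ with log-cardinality $\lesssim(r^k/\zeta)^{d/s}$, for every $\zeta>0$.

\medskip\noindent\textbf{Step 3: approximation error.}
There is $\varphi_n\in\Phi_n$ such that $f=\varphi^*-\varphi_n$ satisfies
\[
 |f(y)|\le\zeta_n(1+\|y\|)^k+(M+L\|y\|^2)\,\ind\{\|y\|>r\}.
\]
Fix $x$, and write $q=\pi^{\varphi^*}(\cdot\,|\,x)$ and $q'=\pi^{\varphi_n}(\cdot\,|\,x)$. The function $\log(q/q')-f$ is constant, so
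\[
 S:=\KL(q,q')+\KL(q',q)=\int f(q-q').
\]
The inequality between the logarithmic and arithmetic means gives $\int(q-q')^2/(q+q')\le S/2$. By the Cauchy--Schwarz inequality, $S\le\frac12\int f^2(q+q')$. Integrating over $\mu$ and using the joint convexity of KL and Step 1, we get
\[
 K(\varphi_n)\le\frac12\int f^2(\rho^*+\rho^{\varphi_n})\lesssim\zeta_n^2+e^{-r^2/(2v^2)}\lesssim\zeta_n^2 .
\]

\medskip\noindent\textbf{Step 4: estimation error.}
In this step, let $\eps=\log(e/\delta)/n$. We may assume $\eps\le1$, because $K(\widehat\varphi)\le5PF\lesssim1$. Use Step 1 of Section~\ref{sec:upper} with $B=2V(\eps)\lesssim r$. Apply Lemma~\ref{lem:chain} to $\{g_\varphi:\varphi\in\Phi_n\}$ with $\eta_1=1/B$ and $\eta_j=0$ for $j\ge2$. By \eqref{eq:env} and Step 2, we can take $\log N_1\lesssim r^{(k+1)d/s}$ and $N_j=|\Phi_n|$ for $j\ge2$. Every fixed power of $r$ is $\lesssim n\zeta_n^2$, so
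\[
 Bz_0+z_1\lesssim\Upsilon_n:=\zeta_n^2+r\eps .
\]
Only the terms $j=0,1$ in Lemma~\ref{lem:chain} are nonzero. We bound them by \eqref{eq:clip}, with $t=10B$ and $t=10$ respectively, and then use \eqref{eq:huber}. With probability at least $1-\delta/2$,
\[
 |(P_n-P)g_\varphi|\lesssim\sqrt{\Upsilon_nK(\varphi)}+\Upsilon_n\qquad\text{for all }\varphi\in\Phi_n .
\]
By Lemma~\ref{lem:tail}(b), the last term of \eqref{eq:basic} is $\lesssim r\eps$ with probability at least $1-\delta/2$. On both events, \eqref{eq:basic} with $\varphi=\varphi_n$ and Step 3 give
\[
 K(\widehat\varphi)\le\opt+C\sqrt{\Upsilon_nK(\widehat\varphi)}+C\Upsilon_n .
\]
Hence $K(\widehat\varphi)\le2\opt+(C^2+2C)\Upsilon_n$. \hfill$\square$

\appendix

\section{Properties of the terminal densities}

The following lemma replaces the assumption that $\mu$ has bounded support. The reason it holds is that $1/\cT_\varphi(x)$ grows strictly more slowly than $\gamma(y-x)$ decays in $x$. The law of the starting point given the endpoint therefore has Gaussian tails, whatever the tails of $\mu$. Recall that $F(y)=M+R^2+L(d+\|y\|^2)$.

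\begin{Lem}\label{lem:density}
There is a continuous function $\ell$ such that, for all $\varphi,\psi\in\Psi$,
\begin{enumerate}
\item[(a)] $\ell\le\log\rho^\varphi\le\ell+5F$ on $\R^d$;
\item[(b)] $\int e^{\|y-x\|^2/4}\pi^\varphi(y\,|\,x)\,\dd y\le\exp(2M+Ld+\|x\|^2/2)$ for all $x\in\R^d$;
\item[(c)] $|\log\rho^\varphi-\log\rho^\psi|\le310J\|\varphi-\psi\|_*F$ on $\R^d$.
\end{enumerate}
\end{Lem}

\begin{proof}
Put $\kappa=1+2L$. Since $L\ge1$, we have $\kappa\le3L$ and $2\kappa\le e^{2L}$. Write
\[
 \rho^\varphi=e^\varphi I_\varphi,\qquad I_\varphi(y)=\int\frac{\gamma(y-x)}{\cT_\varphi(x)}\,\mu(\dd x).
\]

\noindent\textbf{Step 1: proof of (a).}
The bounds on $\varphi$ and a Gaussian integral give
\begin{equation}\label{eq:T}
 e^{-M}\kappa^{-d/2}e^{-L\|x\|^2/\kappa}\le\cT_\varphi(x)\le e^M .
\end{equation}
As $L/\kappa=1/2-1/(2\kappa)$, we have
\[
 -\frac{\|y-x\|^2}2+\frac{L\|x\|^2}\kappa+\frac{\|x\|^2}{4\kappa}
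 =-\frac{\|y\|^2}2+x^\top y-\frac{\|x\|^2}{4\kappa}\le\kappa\|y\|^2 .
\]
Therefore
\begin{equation}\label{eq:confine}
 \frac{\gamma(y-x)}{\cT_\varphi(x)}\,e^{\|x\|^2/(4\kappa)}\le\overline I(y):=(2\pi)^{-d/2}e^{M+Ld+3L\|y\|^2}.
\end{equation}
In particular, $I_\varphi\le\overline I$. Integrating only over $\{\|x\|\le R\}$, we also get
\[
 I_\varphi(y)\ge\underline I(y):=\tfrac12(2\pi)^{-d/2}e^{-M-R^2-\|y\|^2}.
\]
The two bounds satisfy
\begin{equation}\label{eq:ratio}
 \log\big(\overline I(y)/\underline I(y)\big)\le3M+R^2+Ld+4L\|y\|^2\le4F(y).
\end{equation}
The value $\varphi(y)$ lies in an interval of length $2M+L\|y\|^2$. Adding this length to the middle expression in \eqref{eq:ratio} gives at most $5F(y)$. So (a) holds with $\ell(y)=\log\underline I(y)-M-L\|y\|^2$.

\smallskip\noindent\textbf{Step 2: proof of (b).}
By \eqref{eq:T}, $\pi^\varphi(y\,|\,x)\le e^{2M}\kappa^{d/2}e^{\|x\|^2/2}\gamma(y-x)$. It remains to use $\int e^{\|z\|^2/4}\gamma(z)\,\dd z=2^{d/2}$ and $(2\kappa)^{d/2}\le e^{Ld}$.

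\smallskip\noindent\textbf{Step 3: proof of (c).}
By (b) and Jensen's inequality, $\int\|y-x\|^2\pi^\varphi(y\,|\,x)\,\dd y\le8M+4Ld+2\|x\|^2$. Hence
\[
 \int(1+\|y\|^2)\,\pi^\varphi(y\,|\,x)\,\dd y\le17M+8Ld+6\|x\|^2 .
\]
The same holds for $\psi$. Jensen's inequality then gives
\begin{equation}\label{eq:Tlip}
 \log\frac{\cT_\psi(x)}{\cT_\varphi(x)}=-\log\int e^{\varphi(y)-\psi(y)}\pi^\psi(y\,|\,x)\,\dd y\le\|\varphi-\psi\|_*\big(17M+8Ld+6\|x\|^2\big).
\end{equation}
Now fix $y$ and consider the probability measure
\[
 \mu_y(\dd x)=\frac{\gamma(y-x)}{\cT_\varphi(x)I_\varphi(y)}\,\mu(\dd x).
\]
By \eqref{eq:confine} and \eqref{eq:ratio}, $\int e^{\|x\|^2/(4\kappa)}\dd\mu_y\le e^{4F(y)}$, so $\int\|x\|^2\dd\mu_y\le48LF(y)$. If $\mu\{\|x\|\le R\}=1$, this second moment is at most $R^2\le F(y)$. In either case it is at most $48JF(y)$. Jensen's inequality and \eqref{eq:Tlip} yield
\[
 \log\frac{I_\varphi(y)}{I_\psi(y)}=-\log\int\frac{\cT_\varphi}{\cT_\psi}\,\dd\mu_y\le\int\log\frac{\cT_\psi}{\cT_\varphi}\,\dd\mu_y\le(17+288J)\|\varphi-\psi\|_*F(y).
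\]
Add $\varphi(y)-\psi(y)\le\|\varphi-\psi\|_*F(y)$, and then exchange the roles of $\varphi$ and $\psi$.
\end{proof}

\section{Auxiliary results}

The first result is the chaining bound. Every increment in it is dominated by $|g|$ itself, even though the nets are not localized.

\begin{Lem}\label{lem:chain}
Let $\cG$ be a class of measurable functions with $|g|\le G$ for all $g\in\cG$, where $G$ is bounded and measurable. Let $1=\eta_0\ge\eta_1\ge\cdots$ tend to zero. Suppose that for each $j\ge1$ there is a set of at most $N_j$ measurable functions such that every $g\in\cG$ satisfies $|g-g_j|\le\eta_jG$ for some $g_j$ in this set. For $\delta\in(0,1)$, put $N_0=1$ and $z_j=n^{-1}\log(2^{j+3}N_jN_{j+1}/\delta)$. Then, with probability at least $1-\delta/2$, for all $g\in\cG$,
\[
 |(P_n-P)g|\le\sum_{j\ge0}\Big(\sqrt{2z_j}\,\big\||g|\wedge2\eta_jG\big\|_2+2\eta_jz_j\sup G\Big).
\]
\end{Lem}

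The second result controls the tails of $F$.

\begin{Lem}\label{lem:tail}
Let Assumption~\ref{as:tail} hold, let $\delta\in(0,1)$, and let $\eps,u$ be any numbers with $\log(e/\delta)/n\le\eps\le u\le1$. Put $B=2V(\eps)$ and $w=2V(u)$. Then
\begin{enumerate}
\item[(a)] $\sqrt\eps\,\|((F\wedge B)-w)_+\|_2\lesssim V(u)\sqrt{u\eps}+\eps V(\eps)$;
\item[(b)] $(P_n+P)(F-B)_+\lesssim\delta^{-1/p}\eps V(\eps)$ with probability at least $1-\delta/2$.
\end{enumerate}
\end{Lem}

The last result combines two standard testing bounds.

\begin{Lem}\label{lem:test}
Let the densities $\rho_\omega$, $\omega\in\{\pm1\}^N$, satisfy $\mathsf h^2(\rho_\omega,\rho_{\omega'})=\alpha\,\dist(\omega,\omega')$ with $\alpha\le1/2$. Let $\delta\in(0,1/16]$ and $n\alpha\le(N+\log(1/\delta))/16$. For every estimator $\widetilde\omega$ based on $n$ samples, there is $\omega$ such that, under $\rho_\omega$, $\dist(\omega,\widetilde\omega)\ge1/8$ with probability at least $\delta$.
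\end{Lem}

\subsection{Proof of Lemma \ref{lem:chain}}

Fix $g\in\cG$ and put $g_0=0$. For each $y$, the interval
\[
 \big[g_j(y)-\eta_jG(y),\ g_j(y)+\eta_jG(y)\big]
\]
contains $g(y)$. Let $f_j(y)$ be its point nearest to zero. The function $f_j$ is determined by $g_j$. It lies between $0$ and $g$, and $|g-f_j|\le2\eta_jG$. In particular, $f_0=0$ and $f_j\to g$ uniformly. Both $f_j$ and $f_{j+1}$ lie between $0$ and $g$ and within $2\eta_jG$ of $g$. Hence
\begin{equation}\label{eq:link}
 |f_{j+1}-f_j|\le|g|\wedge2\eta_jG .
\end{equation}
As $g$ varies, at most $N_jN_{j+1}$ different functions $f_{j+1}-f_j$ occur.

By Bernstein's inequality, a bounded measurable $f$ satisfies
\[
 |(P_n-P)f|\le\sqrt{2z}\,\|f\|_2+z\sup|f|
\]
with probability at least $1-2e^{-nz}$. Apply this with $z=z_j$ to all increments at level $j$. The total probability of failure is at most $\sum_{j\ge0}2^{-j-2}\delta=\delta/2$. Summing over $j$ and using \eqref{eq:link} proves the lemma. \hfill$\square$

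\subsection{Proof of Lemma \ref{lem:tail}}

For $t\in(0,1]$ we have $d\le\tau(t)$, and therefore
\begin{equation}\label{eq:over}
 \big(F(y)-2V(t)\big)_+\le L\big(\|y\|^2-\tau(t)\big)_+ .
\end{equation}

Let $p=\infty$ and $\xi_t(y)=(\|y\|^2-\tau(t))_+/v^2$. Assumption~\ref{as:tail} gives $Pe^{\xi_t}\le1+t$, so $P\xi_t\le t$ and $P\xi_t^2\le2t$. The right-hand side of \eqref{eq:over} is at most $V(t)\xi_t$. Taking $t=u$ proves (a). By the exponential Markov inequality, $P_n\xi_\eps\le\eps+\log(2/\delta)/n\le2\eps$ with probability at least $1-\delta/2$. This proves (b).

Let $p<\infty$ and $1\le q\le p$. By \eqref{eq:over} and the identity $(v^2d)^p=t\,\tau(t)^p$,
\begin{equation}\label{eq:mom}
 P(F-2V(t))_+^q\le L^q\tau(t)^{q-p}(v^2d)^p\le t\,V(t)^q .
\end{equation}
If $p\ge2$, part (a) follows with $q=2$ and $t=u$. If $p<2$, the first inequality in \eqref{eq:mom} with $q=p$ gives
\[
 P\big((F\wedge B)-w\big)_+^2\le B^{2-p}(Lv^2d)^p\le B^{2-p}\eps V(\eps)^p\le2\eps V(\eps)^2,
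\]
and (a) follows again. For (b), we use Rosenthal's inequality \cite{Ros}: independent nonnegative variables $\xi_i$ satisfy
\[
 \Big(\E\Big(\sum_i\xi_i\Big)^p\Big)^{1/p}\lesssim\sum_i\E\xi_i+\Big(\sum_i\E\xi_i^p\Big)^{1/p}.
\]
By \eqref{eq:mom} with $t=\eps$ and $q\in\{1,p\}$, the $L_p$ norm of $P_n(F-B)_+$ is
\[
 \lesssim\eps V(\eps)+n^{1/p-1}\eps^{1/p}V(\eps)\le2\eps V(\eps),
\]
because $1/n\le\eps$. Markov's inequality and the bound $P(F-B)_+\le\eps V(\eps)$ complete the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:test}}

We use Le Cam's inequalities \cite[Lemma 2.3]{Tsy}. If two densities are at squared Hellinger distance $\mathsf h^2$, the total variation distance between their $n$-fold products satisfies
\[
 \mathrm{TV}\le\sqrt{2n\mathsf h^2},\qquad 1-\mathrm{TV}\ge\tfrac12(1-\mathsf h^2)^{2n}.
\]

Suppose first that $N\ge\log(1/\delta)$. Then $n\alpha/N\le1/8$, so $\mathrm{TV}\le1/2$ for neighbouring vertices of the cube. Assouad's lemma \cite[Theorem 2.12]{Tsy} bounds the maximal expectation of $\dist(\omega,\widetilde\omega)$ from below by $\frac12(1-\frac12)=\frac14$. Since $\dist\le1$, for some $\omega$ the event $\dist(\omega,\widetilde\omega)\ge1/8$ has probability at least $1/8\ge\delta$.

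Now suppose that $N<\log(1/\delta)$, so that $n\alpha\le\log(1/\delta)/8$. Fix $\omega$. Any $\widetilde\omega$ is at distance at least $1/2$ from $\omega$ or from $-\omega$. The probabilities of these two events, under $\rho_\omega$ and $\rho_{-\omega}$ respectively, add up to at least
\[
 1-\mathrm{TV}\ge\tfrac12(1-\alpha)^{2n}\ge\tfrac12e^{-4n\alpha}\ge\tfrac12\sqrt\delta\ge2\delta .
\]
So one of them is at least $\delta$. \hfill$\square$

\end{document}
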